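# Sleeping Bandits with One Zero-Loss Action: Tight Bounds on Exact and Approximate Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emamjomeh-Zadeh, Wei, Luo and Kempe (2021) gave an efficient algorithm for sleeping bandits in which exactly one available action has zero loss, and asked whether its additive regret can be improved. We determine, up to constant factors, how far any algorithm can go. Suppose that there are $N$ actions, of which at most $K$ are available per round. For every approximation ratio $\alpha\ge2$, the optimal additive term is $\Theta(NK\log_K N)$. As the ratio tends to one, the price of bandit feedback does vanish, but only at a logarithmic rate. For example, when $K=N$, the minimax regret is
$$\Theta\big(N\sqrt{T/\log_N T}\big)\qquad\text{for all } N^2\le T\le N^{\sqrt N}.$$
The lower bounds are unconditional. They are tight against adaptive adversaries, and the bound on exact regret persists against oblivious ones up to a factor polylogarithmic in $N$. The matching upper bounds are not computationally efficient.

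## 1 Introduction

In the sleeping bandit problem, a learner repeatedly chooses among the actions that happen to be available and sees only the loss of her choice. Following Kleinberg et al. (2010), she is compared with a ranking of the actions, which always plays its highest available action.

Matching the best ranking appears computationally hard (Kanade and Steinke, 2014). Emamjomeh-Zadeh et al. (2021) therefore allowed the learner $\alpha$ times the ranking's loss plus an additive term. They singled out the case of one zero-loss action per round, as when betting on the winner of a race. For this case their algorithm Bandit-HATT has ratio $O(\log K)$ and additive term $O(N\sqrt{KT}+N^2K)$. They left the improvement of this term open.

One might expect a single winner to make bandit feedback almost free. With a fixed action set it does: the regret falls from $\sqrt{KT}$ to $O(\sqrt{T\log K}+K\log T)$ (Bubeck et al., 2018). The analogue for rankings would be the full-information rate $\sqrt{NT\log N}$ plus a lower-order term polynomial in $N$.

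We show that this is false, and we find the correct rate. It is governed by an *effective number of actions*
$$\kappa(u)=\varphi\Big(\frac{K}{1+\log_N u}\Big),\qquad\text{where }\varphi(x)=1+\frac{x}{\ln(2+x)} .$$
This number is of order $K/\ln K$ when $u$ is polynomial in $N$. It becomes constant only at $u=N^{\Omega(K)}$.

**Table 1.** Bounds for one zero-loss action and bandit feedback.

| Source | Ratio | Additive term | Remark |
|---|---|---|---|
| Kleinberg et al. (2010) | $1$ | $O(\sqrt{NKT\log N})$ | inefficient |
| Erez et al. (2024) | $1$ | $O(\sqrt{NT\log N}+N!\log(N!\,T))$ | inefficient |
| Allen-Zhu et al. (2018) | $1+\varepsilon$ | $O(K(N\log N+\log T)/\varepsilon)$ | inefficient |
| Bandit-HATT | $O(\log K)$ | $O(N\sqrt{KT}+N^2K)$ | efficient |
| Level | $N$ | $O(N^2)$ | efficient |
| Theorems 3, 10 | $1$ | $\Theta(\min\{T,\sqrt{\kappa(T)\,TN\ln N}\})$ | † |
| Theorems 3, 10 | $1+\varepsilon\le2$ | $\Theta(\kappa(1/\varepsilon)\,N\ln N/\varepsilon)$ | † |
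| Theorems 3, 10 | any $\alpha\ge2$ | $\Theta(NK\log_K N)$ | |
| Theorem 6 | $1$ | $\Omega(\min\{T,\sqrt{NKT/\ln T}/\ln N\})$ | oblivious |

† The lower bound excludes the corner in which $K>\sqrt N$ and also $T$ (respectively $1/\varepsilon$) exceeds $N^{\sqrt N}$.

Thus the growth with $T$ in the bound for Bandit-HATT is not statistically necessary. On the other hand, no ratio, however large, brings the additive term below order $NK\log_K N$. For $K=\Theta(N)$, the additive term of the Level algorithm from the same paper is already optimal.

The logarithm in $\kappa$ has a combinatorial source. By placing $s$ actions at the bottom, a ranking can treat one of about $N^s$ available sets differently from all the others. The learner must then explore in all of these sets, at a cost of about $1/s$ per exploration. The adversary wants $s$ small, but needs $N^s$ to be polynomial in $T$. Our upper bound shows that no other strategy does better.

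**Related work.** The closest work is that of Erez et al. (2024) on bandit multiclass classification with a finite class $\mathcal H$. They prove regret $O(|\mathcal H|\log(|\mathcal H|T)+\sqrt{T\log|\mathcal H|})$, and a lower bound $\widetilde\Omega(\min\{|\mathcal H|+\sqrt T,\sqrt{KT}\})$ for a purpose-built class. We borrow their idea of a comparator that leaves a safe default on one rare context. In its original form, this idea yields only a horizon-independent term for rankings. Corollary 9 addresses a question they raise about it.

Filmus et al. (2024) prove a mistake bound of $O(K(\log_K n+r))$ for $n$ experts, the best of which errs $r$ times. This gives the additive term $O(NK\log_KN)$ at ratio $O(K)$. For rankings with one zero-loss action, we know of no earlier lower bound whose $\sqrt T$ term exceeds the full-information rate.

## 2 Problem Setting and Preliminaries

Let $2\le K\le N$. In round $t=1,\dots,T$, the adversary picks a set $\mathcal A_t\subseteq[N]$ of at most $K$ actions and a *winner* $z_t\in\mathcal A_t$. The learner sees $\mathcal A_t$, plays $a_t\in\mathcal A_t$, and observes only $\ell_t(a_t)$, where $\ell_t(a)=\mathbb 1[a\ne z_t]$. The adversary may react to $a_1,\dots,a_{t-1}$, and is called *oblivious* if it does not.

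For a ranking $\sigma$, let $\sigma(\mathcal A)$ be its highest action in $\mathcal A$. Write $L=\sum_t\ell_t(a_t)$ and $L_\sigma=\sum_t\ell_t(\sigma(\mathcal A_t))$, and define
$$\mathrm{Reg}^\alpha_T=\inf_{\text{learner}}\ \sup_{\text{adversary},\,\sigma}\mathbb E[L-\alpha L_\sigma],\qquad \beta(\alpha)=\sup_T\mathrm{Reg}^\alpha_T .$$
The learner may be randomized and knows $T$. As in the guarantee for Bandit-HATT, $\sigma$ is fixed outside the expectation. For an oblivious adversary, this is the same as using the best ranking in hindsight.

A *padding round* has a single available action, so nobody incurs a loss. Padding shows that $\mathrm{Reg}^\alpha_T$ is nondecreasing in $T$. To prove lower bounds, we draw the adversary and $\sigma$ jointly at random before play. We may then assume that the learner is deterministic.

**Notation.** All hidden constants are absolute. The function $\varphi$ is increasing and satisfies $\varphi(cx)\le c\varphi(x)$ for $c\ge1$. Also, $1\le\kappa\le2N$. We write $\mathrm{kl}(p,q)$ for the relative entropy between Bernoulli distributions, and use the standard bounds
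$$\mathrm{kl}(p,q)\ge\frac{(p-q)^2}{2\max\{p,q\}},\qquad \mathrm{kl}(p,q)\ge p\ln\frac pq-p,\qquad \mathrm{kl}(p,q)\ge\frac p2-\frac{2q}3. \tag{1}$$
The last follows from the variational inequality $\mathrm{kl}(p,q)\ge p/2-\ln(1+q(\sqrt e-1))$.

### 2.1 Preliminaries: Quizzes

A *quiz* on a set $V$ of actions asks questions $Q_1,\dots,Q_g\subseteq V$, each determined by the earlier answers. Any element of $Q_i$ is an admissible answer. For every sequence of answers, some ranking of $V$ must pick the given answer from every question. In a *random quiz*, each answer is drawn uniformly from its question.

**Lemma 1.** *For $n\ge m\ge2$, there is a quiz on $n$ actions with $\lceil m/2\rceil+1\le|Q_i|\le m$ for all $i$, whose length $g(n,m)$ lies between $\frac1{12}n\log_m n$ and $n\log_m n$.*

**Proof.** First let $n=m^d$. Split the actions into groups of size $m$. In each group, ask $\lfloor m/2\rfloor$ questions, each consisting of the members that have not yet been an answer. Order each group by listing its answers first, in the order they were given.

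Let $V_j$ consist of the $j$-th members of all groups, and recurse on each $V_j$. Placing $V_1$ above $V_2$, and so on, is consistent with all answers. By induction there are $d\,m^{d-1}\lfloor m/2\rfloor$ questions.

For general $n$, use $\lfloor n/m^d\rfloor$ disjoint copies with $d=\lfloor\log_m n\rfloor$. They cover at least $n/2$ actions. The bounds follow from $d\ge\frac12\log_m n$ and $\lfloor m/2\rfloor\ge m/3$. ∎

Two standard arguments turn quizzes into lower bounds (compare Daniely and Helbertal, 2013, and Ben-David et al., 2009).

**Lemma 2.** *Even against oblivious adversaries:*

1. *$\mathrm{Reg}_T^\alpha=\Omega(\min\{T,NK\log_KN\})$ for every $\alpha\ge1$;*
2. *$\mathrm{Reg}_T^1=\Omega(\min\{T,\sqrt{TN\ln N}\})$.*

**Proof.** For part 1, take a random quiz with $m=K$. Present each question $k=\lceil K/2\rceil$ times, with its answer as the winner. Some ranking has loss zero. The learner finds the answer within $i$ attempts with probability at most $i/(k+1)$. So for every $t\le k$, her expected loss in the first $t$ attempts is at least $t/2$.

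For part 2, take $m=2$ and use $g'=\min\{g(N,2),T\}$ questions. Present each one $r$ times with independent uniform winners, where $r$ is the largest odd integer not exceeding $T/g'$. Declare the more frequent winner to be the answer. In expectation the learner wins $r/2$ times per question. By Khintchine's inequality, the ranking wins at least $r/2+\sqrt{r/8}$ times. ∎

## 3 The Lower Bounds

Both constructions in this section offer the learner a short *list* of safe actions, which together win at least half of the time, and many *challengers*. The ranking plays from the list in almost every round. In the remaining rounds, it plays a challenger that is better than the list.

### 3.1 The Decoy Adversary

The first adversary runs many independent quizzes, and only a few of them are used by the ranking. It has two properties.

**Property 1.** *The ranking profits from a quiz that the learner cannot tell apart from the others.*

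**Property 2.** *Searching for answers loses reward on average, because an answer is withdrawn as soon as it is found.*

Fix integers $1\le w\le K/128$ and $1\le C\le(N/16w)^{8w}$, and set
$$m=\lfloor K/4w\rfloor\ge32,\qquad n=\lfloor N/4w\rfloor,\qquad g=g(n,m),\qquad B=w^2mg=\Theta(NK\log_mn).$$
Form $2w$ disjoint *layers* of $n$ challengers each. The other actions, at least $N/2$ of them, form the *pool*. Choose distinct lists $\Lambda_1,\dots,\Lambda_C$, each consisting of $8w$ pool actions. The bound on $C$ makes this possible.

> **Decoy adversary.** Draw a uniform ordering $V_1,\dots,V_{2w}$ of the layers. There are epochs $e=1,\dots,w$, and the layers $V_e,\dots,V_{2w}$ are *in play* in epoch $e$. The epoch consists of blocks $(e,1),\dots,(e,C)$, each lasting $BC$ rounds.
>
> In block $(e,c)$, every layer in play starts a fresh, independent random quiz of length $g$. Each round proceeds as follows.
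>
> 1. If more than a quarter of the layers in play have finished their quizzes, the round is padding. Otherwise it is *live*, and steps 2–4 apply.
> 2. The available set is the union of $\Lambda_c$ and the current questions of the unfinished layers in play.
> 3. At most one of these layers is *selected*, each with probability $1/(4w)$. The answer to its current question wins. If no layer is selected, the winner is uniform in $\Lambda_c$.
> 4. The round is a *trial* if the learner plays in the selected layer. A question is *closed* when a trial hits its answer, or after $\lceil m/4\rceil$ trials on it. Its layer then moves to the next question.

At most $8w+2wm\le K$ actions are available in each round, and the game lasts $wBC^2$ rounds. All answers are drawn before play, so the learner affects only the pace of the quizzes.

To define the comparator $\sigma$, draw an independent uniform $c^*\in[C]$. Rank the pool outside $\Lambda_{c^*}$ first, then $V_1,\dots,V_{2w}$ in this order, and $\Lambda_{c^*}$ last. For $e\le w$, order $V_e$ consistently with its quiz in block $(e,c^*)$.

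**Theorem 3.**

*(a) If $\min\{K,\log_NT\}\le5\sqrt N$, then $\mathrm{Reg}^1_T=\Omega(\min\{T,\sqrt{\kappa(T)\,TN\ln N}\})$.*

*(b) If $0<\varepsilon\le1$ and $\min\{K,\log_N(1/\varepsilon)\}\le\sqrt N$, then $\beta(1+\varepsilon)=\Omega(\kappa(1/\varepsilon)\,N\ln N/\varepsilon)$.*

*(c) For every $\alpha\ge1$, $\beta(\alpha)=\Omega(NK\log_KN)$.*

We compare both the ranking and the learner with the list. In a live round $t$, let $u_t$ be the probability that a given list member wins, conditioned on the past. Then
$$\frac1{16w}\le u_t\le\frac1{8w}.$$
Fix a block $(e,c)$. Let $\tau$ be its number of live rounds, $U$ the sum of $u_t$ over these rounds, and $D$ the number of questions closed in it. The next two lemmas quantify Properties 1 and 2.

**Lemma 4.** *The expected number of live rounds of the block won by $\sigma$ is at least $\mathbb E[U+\tau/(16wC)]$.*

**Proof.** Play up to the end of epoch $e$ does not depend on $c^*$. It depends on the ordering of the layers only through $V_1,\dots,V_{e-1}$. Hence, given the play before a live round $t$, the index $c^*$ is uniform, and $V_e$ is independently uniform among the layers in play.

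If $c^*\ne c$, then $\Lambda_c\setminus\Lambda_{c^*}$ is nonempty. So $\sigma$ plays a list member and wins with probability $u_t$.

If $c^*=c$, then $V_e$ is unfinished with probability at least $3/4$. In that case $\sigma$ plays the current answer of $V_e$ and wins with probability $1/(4w)$.

Altogether, $\sigma$ wins with probability at least
$$\Big(1-\frac1C\Big)u_t+\frac{3}{16wC}\ \ge\ u_t+\frac1{16wC}.\qquad∎$$

**Lemma 5.** *The expected number of live rounds of the block won by the learner is at most $\mathbb E[U-mD/64]$.*

**Proof.** After each round, tell the learner which layer was selected, and the answer to any question just closed. Given this information, each current answer is uniform over the options that no trial has ruled out. More than $m/4$ such options remain. So each trial hits with conditional probability at most $4/m$.

Let $F$ count the trials in the block and $H$ the hits. Then $\mathbb EH\le4\,\mathbb EF/m\le\mathbb EF/8$.

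Playing a challenger produces a trial with probability $1/(4w)$, so the learner plays $4w\,\mathbb EF$ challengers in expectation. Each such play forgoes a list reward of at least $1/(16w)$. Her expected number of wins is therefore at most
$$\mathbb EU-\mathbb EF/4+\mathbb EH\le\mathbb EU-\mathbb EF/8 .$$
Finally, $D\le H+4F/m$, which gives $\mathbb ED\le8\,\mathbb EF/m$. ∎

**Proof of Theorem 3.** By Lemmas 4 and 5, a block contributes expected regret at least $\mathbb E[\tau/(16wC)+mD/64]$. If the block has no padding, then $\tau=BC$. Otherwise, $D\ge wg/4$. In both cases the quantity inside the expectation is at least $B/(256w)$. Summing over the $wC$ blocks gives
$$\mathrm{Reg}^1_T\ge BC/256\qquad\text{whenever }T\ge wBC^2. \tag{2}$$

(a) Let $w=\max\{1,\lceil\log_NT\rceil\}$. If $w>K/128$, then $\kappa(T)=O(1)$ and Lemma 2(2) applies.

Otherwise, the hypothesis gives $w\le6\sqrt N$, so
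$$N/16w\ge\max\{8,\sqrt N/96\}\ge N^{1/8}.$$
This has two consequences. First, every $C\le T$ is admissible. Second, $\ln n=\Theta(\ln N)$, so $B/w=\Theta(\kappa(T)N\ln N)$.

If $T\ge wB$, apply (2) with $C=\lfloor\sqrt{T/(wB)}\rfloor$. The regret is at least $\sqrt{TB/w}/512$, as required.

If $T<wB$, then $T\le N^4$ and $w\le4$. Hence $\ln m=\Theta(\ln K)$ and $T=O(NK\log_KN)$. Lemma 2(1) now gives regret $\Omega(T)$.

(c) This is Lemma 2(1). It also implies (b) when $\varepsilon$ is at least an absolute constant.

(b) For smaller $\varepsilon$, take $T=\lfloor c\,\kappa(1/\varepsilon)N\ln N/\varepsilon^2\rfloor$ with a small constant $c\le1/2$. Then $\log_NT\le3+2\log_N(1/\varepsilon)$. So (a) applies, and $\kappa(T)\ge\kappa(1/\varepsilon)/4$. It follows that
$$\mathrm{Reg}^1_T=\Omega(\min\{T,\varepsilon T/\sqrt c\}),$$
which is at least $2\varepsilon T$ when $c$ and $\varepsilon$ are small enough. Since $L_\sigma\le T$, we obtain $\beta(1+\varepsilon)\ge\mathrm{Reg}^1_T-\varepsilon T\ge\varepsilon T$. ∎

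### 3.2 An Oblivious Adversary

An oblivious adversary cannot withdraw an answer once it is found. We instead prevent the learner from confirming a find, by making all lists very different from each other.

**Theorem 6.** *For all $2\le K\le N$ and $T\ge2$, the minimax regret against oblivious adversaries is*
$$\Omega\Big(\min\Big\{T,\ \frac1{\ln N}\sqrt{\frac{NKT}{\ln T}}\Big\}\Big).$$

Together with Lemma 2(2), this is within a factor $O(\ln^2N)$ of the upper bound in Theorem 10 at every horizon. This includes the corner excluded from Theorem 3.

We may assume $K\ge C_1\ln^2N\ln T$ for a large constant $C_1$, since otherwise Lemma 2(2) suffices. For an integer $s$ with $20\le s\le21+\log_2T$, set
$$k=\lfloor K/2\rfloor,\qquad h=2^{30}s,\qquad M=\Big\lfloor\frac{k\,2^s}{64e^8\ln^2N}\Big\rfloor,\qquad G=\Big\lfloor\frac N{4h+2}\Big\rfloor .$$
The assumption ensures that $k\ge2s$, that $M,G\ge1$, and that $N$ exceeds any desired constant.

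Call $s$ *large* if $s\ge20\log_2N$. Choose $s$-element sets $S_1,\dots,S_M\subseteq[h]$. If $s$ is large, we require their pairwise intersections to have size at most $s/10$. Otherwise they are arbitrary and may coincide.

Such a design (Nisan and Wigderson, 1994) can be built greedily from words of length $s$ over $q=2^{30}$ letters, viewed as sets of position–letter pairs. Each word agrees in more than $s/10$ places with at most $2^sq^{0.9s}$ words. So the greedy choice yields at least $4^s$ words, and $4^s\ge M$ for large $s$.

> **One stage.** Use $k$ challengers and $2h$ list actions $(i,b)\in[h]\times\{0,1\}$. Draw $\theta=(x,a^*)$ uniformly, where $x\in\{0,1\}^h$ and $a^*$ is a challenger.
>
> There is one round for each $j\le M$ and $y\in\{0,1\}^{S_j}$, in a fixed order. The available actions are the challengers and the list $\{(i,y_i):i\in S_j\}$. The round is *special* if $y$ agrees with $x$ on $S_j$.
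>
> With probability $1/2$, the winner is uniform in the list. Otherwise the winner is $a^*$ if the round is special, and a uniform challenger if it is not.

A stage has $M2^s$ rounds, exactly $M$ of which are special. The comparator ranks the actions $(i,1-x_i)$ first and $a^*$ next. It plays $a^*$ in special rounds and a list member in all others.

Call a play of a challenger a *pull*, and consider a learner who makes at most $Q=sM$ pulls. Let $\mathbb P_\theta$ be the law of her observations given $\theta$. Let $\mathbb P_0$ be their law when no round is treated as special, and let $W_t(\theta)$ be the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ after $t$ rounds.

Put $\Gamma=2^{s/20}$ if $s$ is large, and $\Gamma=e^8$ otherwise. In both cases,
$$\ln\Gamma\ge8\qquad\text{and}\qquad s/\ln N\le4\ln\Gamma .$$
Let $\tau_\theta$ be the first round with $W_t(\theta)>\Gamma$, or $\infty$ if there is none.

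For a round $t$ and a challenger $a$, let $\Theta_{t,a}$ be the set of $\theta$ for which $t$ is special and $a^*=a$. Let $Z$ be the maximum, over all $t$ and $a$, of the average of $W_{t-1}(\theta)\mathbb 1[\tau_\theta\ge t]$ over $\Theta_{t,a}$.

**Lemma 7.** $\mathbb E_0Z\le e^8$.

**Proof.** We always have $Z\le\Gamma$, so assume that $s$ is large. Then $k\le N\le\Gamma$ and $s\le\Gamma$, so $Q\le2^{1.1s}$.

Fix $t$ and $a$. For $u<t$, let $R_u$ be the average of $W_{\min\{u,\tau_\theta\}}(\theta)$ over $\Theta_{t,a}$. This is a $\mathbb P_0$-martingale starting at $1$, and $R_{t-1}$ bounds the average in the definition of $Z$.

The ratio $W(\theta)$ changes only at pulls in rounds that are special for $\theta$, and then by a factor in $[0,k]$. A round $u\ne t$ is special for at most a $2^{-0.9s}$ fraction of $\Theta_{t,a}$. This follows from the design if the two rounds have different indices $j$. If they have the same index, they cannot both be special.

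Thus $R$ moves only at pulls, each time by at most $k\Gamma2^{-0.9s}\le2^{-0.8s}$. Azuma's inequality, applied along the pulls, gives
$$\mathbb P_0(R_{t-1}>2)\le\exp(-2^{s/2-1}).$$
There are at most $2^{4s}$ pairs $(t,a)$. A union bound gives $\mathbb P_0(Z>2)\le1/\Gamma$, and hence $\mathbb E_0Z\le3$. ∎

**Lemma 8.** *Every learner has expected regret at least $M/16$ in a stage.*

**Proof.** In each round the comparator plays an action with the highest winning probability. A special round without a pull costs the learner at least $1/4$ in winning probability. A pull in any other round costs at least $1/(4s)$.

Let $Y$ count how many of the first $Q$ pulls fall in special rounds. If $Y\le M/2$, the costs add up to at least $M/8$. Indeed, with at most $Q$ pulls in total, she misses at least $M/2$ special rounds. With more than $Q$ pulls, at least $Q/2$ of them fall in other rounds.

It remains to show that $\mathbb P(Y>M/2)\le1/2$. For this we may assume that she stops pulling after $Q$ pulls.

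Changing measure to $\mathbb P_0$, the expected number of pulls in special rounds $t\le\tau_\theta$ is at most $Q2^{-s}\mathbb E_0Z$. This is at most $M/8$, because $s\ge20$. So the number of such pulls exceeds $M/2$ with probability at most $1/4$.

Next, let $d_\theta$ be the relative entropy of $\mathbb P_\theta$ from $\mathbb P_0$, for the observations stopped at $\tau_\theta$. A pull in a special round contributes at most $\ln k$ if the action is $a^*$, and at most $1/k$ otherwise. Other rounds contribute nothing. The chain rule and the same change of measure bound the average of $d_\theta$ by
$$Q\,2^{-s}\,\frac{1+\ln k}k\,\mathbb E_0Z\le\frac{s}{32\ln N}\le\frac{\ln\Gamma}8 .$$
Ville's inequality gives $\mathbb P_0(\tau_\theta<\infty)\le1/\Gamma$. By data processing,
$$d_\theta\ge\mathbb P_\theta(\tau_\theta<\infty)\ln\Gamma-\ln2 .$$
Averaging over $\theta$ yields $\mathbb P(\tau_\theta<\infty)\le1/4$. Adding the two probabilities finishes the proof. ∎

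**Proof of Theorem 6.** Run $G$ stages with independent values of $\theta$. After each stage, replace its list actions and its $a^*$ by new actions. This uses at most $k+G(2h+1)\le N$ actions. One ranking serves all stages: it lists, stage by stage, the actions $(i,1-x_i)$ and then $a^*$, and it puts everything else last.

By Lemma 8, the number of rounds and a lower bound on the regret are
$$T_s=GM2^s=\Theta\Big(\frac{NK4^s}{s\ln^2N}\Big),\qquad \frac{GM}{16}=\Theta\Big(\frac1{\ln N}\sqrt{\frac{NKT_s}s}\Big).$$
If $T<T_{20}$, then $T=O(NK)$ and Lemma 2(1) applies. Otherwise take the largest $s$ with $T_s\le T$. Then $s\le\log_2T$ and $T_s=\Omega(T)$. ∎

Erez et al. (2024) ask whether $|\mathcal H|$ in their upper bound can be replaced by a *list star number*. Each such number is at most the ordinary star number. The latter is the largest $r$ for which there are examples $x_1,\dots,x_r$ and hypotheses $h_0,\dots,h_r$ such that, for $i\ge1$, $h_i$ differs from $h_0$ on $x_i$ and on no other $x_j$.

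**Corollary 9.** *The bound $O(|\mathcal H|\log(|\mathcal H|T)+\sqrt{T\log|\mathcal H|})$ becomes false if its leading factor $|\mathcal H|$ is replaced by any polynomial in the star number and the number of labels.*

**Proof.** View rankings as hypotheses on nonempty subsets of $[N]$, with $K=N$. In a star, the pairs $(h_0(x_i),h_i(x_i))$ are distinct. Indeed, if $x_i$ and $x_j$ had the same pair, then $h_i$ would also differ from $h_0$ on $x_j$. So the star number is at most $N^2$.

For $T=N^d$ with $d$ a large enough constant, the proposed bound is therefore $O(\sqrt{NT\log N})$. Theorem 6 gives regret $\Omega(N\sqrt T/\log^{3/2}N)$. ∎

## 4 The Shortlist Algorithm

We now show that Theorem 3 cannot be improved.

**Theorem 10.** *For all $2\le K\le N$, $0<\varepsilon\le1$ and $T\ge1$,*
$$\beta(1+\varepsilon)=O\Big(\frac{\kappa(1/\varepsilon)N\ln N}\varepsilon\Big),\qquad \mathrm{Reg}^1_T=O\Big(\min\big\{T,\sqrt{\kappa(T)\,TN\ln N}\big\}\Big).$$
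*In particular, $\beta(\alpha)=O(NK\log_KN)$ for all $\alpha\ge2$.*

For fixed $T$ the game is finite. By the minimax theorem, it suffices to give a learner for each known prior on pairs consisting of a ranking and a deterministic adversary. We then charge regret to information, following Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). The sampling rule is a variant of inverse gap weighting (Abe and Long, 1999; Foster and Krishnamurthy, 2021).

The new step concerns rounds in which some action wins often, so that exploration is expensive. There the learner keeps to a short list. She leaves it only to test whether one action outranks the whole list, and few such tests exist.

Condition on the observations before round $t$ and on $\mathcal A_t$. Write $\mathbb E_t$ for the conditional expectation and $P_t$ for the posterior law of $\sigma$. Put $X=\sigma(\mathcal A_t)$, and for $a\in\mathcal A_t$ define
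$$r(a)=\mathbb E_t\,\mathbb 1[z_t=a],\qquad r_\sigma(a)=\mathbb E_t\big[\mathbb 1[z_t=a]\mid\sigma\big],\qquad I_a(\sigma)=\mathrm{kl}(r_\sigma(a),r(a)).$$
Let $b$ maximize $r$, and set $\mu=r(b)$, $\lambda=1-\mu$ and $\Delta_a=\mu-r(a)$. If $\lambda=0$, the learner plays $b$ and has no loss, so we assume $\lambda>0$. The parameters are
$$\delta=\frac\varepsilon6,\qquad s=\max\Big\{2,\Big\lfloor\frac{\log_N(1/\delta)}{12}\Big\rfloor\Big\},\qquad x=e^4+\frac Ks,\qquad\gamma=\frac{10x}{\delta\ln x}.$$

> **Shortlist, round $t$.**
>
> 1. If $\mu\le2/s$, let $\Lambda=\mathcal A_t$. Otherwise let $\Lambda=\{a:r(a)\ge\mu/2\}$.
> 2. If $\mathbb E_t[\mathbb 1[X\notin\Lambda](r_\sigma(X)-\mu)]>\delta\lambda$, the round is a *probe*. Play the action $a\in\mathcal A_t\setminus\Lambda$ that maximizes $\mathbb E_t[\mathbb 1[X=a]I_a(\sigma)]$.
> 3. Otherwise the round is *ordinary*. Play each $a\in\Lambda\setminus\{b\}$ with probability
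> $$p_a=\frac1\gamma\Big(\frac{4\lambda}{\ln x}+\frac{\sqrt x\;r(a)}{2(\Delta_a+\delta\lambda)}\Big),$$
> and play $b$ with the remaining probability $p_b$.

Both cases of step 1 give $|\Lambda|\mu\le2x$. We also have $\sum_{a\ne b}r(a)=\lambda$, $K\le xs\le x/\delta$ and $\sqrt x\le x/\ln x$. Hence
$$\sum_{a\ne b}p_a\le\frac1\gamma\Big(\frac{4K}{\ln x}+\frac{\sqrt x}{2\delta}\Big)\le\frac12,\qquad \sum_ap_a\Delta_a\le\frac\lambda\gamma\Big(\frac{8x}{\ln x}+\frac{\sqrt x}2\Big)\le\delta\lambda. \tag{3}$$

For a set $E$ of rankings, define
$$H_t(E)=\sum_{\sigma\in E}P_t(\sigma)\ln\frac1{P_t(\sigma)},\qquad J_t(E)=\sum_{\sigma\in E}P_t(\sigma)I_{a_t}(\sigma).$$
We omit $E$ when it is the set of all rankings. The next three lemmas bound the total information, the regret of an ordinary round, and the number of probes.

**Lemma 11.** *For every fixed $E$, with the convention $0/0=0$,*
$$\mathbb E\sum_tJ_t\le\ln N!\qquad\text{and}\qquad\mathbb E\sum_t\frac{J_t(E)}{\sqrt{H_t(E)}}\le2\sqrt{\ln N!}.$$

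**Proof.** Condition also on $a_t$. By Bayes' rule, observing its loss lowers the term $P_t(\sigma)\ln(1/P_t(\sigma))$ by exactly $P_t(\sigma)I_{a_t}(\sigma)$ in expectation. By concavity, observing $\mathcal A_{t+1}$ cannot raise its expectation.

So $H_{t+1}(E)$ has conditional mean at most $H_t(E)-J_t(E)$. By Jensen's inequality, $\sqrt{H_{t+1}(E)}$ has conditional mean at most $\sqrt{H_t(E)}-J_t(E)/(2\sqrt{H_t(E)})$. Both sums telescope, and $0\le H_t(E)\le\ln N!$. ∎

**Lemma 12.** *In an ordinary round, $\mathbb E_t[\ell_t(a_t)-\ell_t(X)]\le3\delta\lambda+\gamma\,\mathbb E_tJ_t$.*

**Proof.** We claim that for all $a\in\Lambda$ and $y\in[0,1]$,
$$y-\mu-\delta\lambda\le\gamma p_a\,\mathrm{kl}(y,r(a)). \tag{4}$$
We may assume $y>\mu$. We use (1) and the inequality $u-d\le u^2/(4d)$, valid for $d>0$.

- If $a=b$, then $\mathrm{kl}(y,\mu)=\mathrm{kl}(1-y,\lambda)\ge(y-\mu)^2/(2\lambda)$. So the left side of (4) is at most $\mathrm{kl}(y,\mu)/(2\delta)$. By (3), $\gamma p_b\ge1/(2\delta)$.
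- If $a\ne b$ and $y\ge\sqrt x\,r(a)$, then $\mathrm{kl}(y,r(a))\ge y(\frac12\ln x-1)\ge\frac y4\ln x$. Since $y-\mu\le\lambda y$, the first term of $p_a$ suffices.
- If $a\ne b$ and $y<\sqrt x\,r(a)$, take $u=y-r(a)$ and $d=\Delta_a+\delta\lambda$. The left side of (4) is $u-d\le u^2/(4d)\le y\,\mathrm{kl}(y,r(a))/(2d)$. So the second term of $p_a$ suffices.

The expected regret of the round equals
$$\sum_ap_a\Delta_a+\mathbb E_t\big[\mathbb 1[X\notin\Lambda](r_\sigma(X)-\mu)\big]+\mathbb E_t\big[\mathbb 1[X\in\Lambda](r_\sigma(X)-\mu)\big].$$
The first term is at most $\delta\lambda$ by (3). So is the second, because the round is ordinary. By (4), the third is at most $\delta\lambda+\gamma\sum_ap_a\mathbb E_tI_a(\sigma)=\delta\lambda+\gamma\,\mathbb E_tJ_t$. ∎

**Lemma 13.** *The expected number of probes is at most $48/\delta$.*

**Proof.** In a probe we have $\Lambda\ne\mathcal A_t$, so $\mu>2/s$. This forces $s\ge3$ and $|\Lambda|\le2/\mu<s$. Let $\pi=P_t(X\notin\Lambda)$. Since $r_\sigma(X)-\mu\le\lambda$, the probe condition gives $\pi>\delta$.

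Every available $a\notin\Lambda$ has $r(a)<\mu/2$. The last bound in (1) then gives $r_\sigma(a)-\mu\le2I_a(\sigma)-\mu/3$. Together with the probe condition, this yields
$$\mathbb E_t\big[\mathbb 1[X\notin\Lambda]I_X(\sigma)\big]\ge\pi\mu/6 .$$
As $\mu\ge1/N$, the action $a$ that is played satisfies $\mathbb E_t[\mathbb 1[X=a]I_a(\sigma)]\ge\pi/(6N^2)$.

Let $E$ be the set of rankings that put $a$ above all of $\Lambda$. Then
$$\{X=a\}\subseteq E\subseteq\{X\notin\Lambda\}.$$
The first inclusion gives $J_t(E)\ge\pi/(6N^2)$. The second gives $P_t(E)\le\pi$, and therefore
$$H_t(E)\le\pi\ln(eN!/\pi)\le\pi D,\qquad\text{where }D=\ln(eN!/\delta).$$
It follows that $J_t(E)/\sqrt{H_t(E)}\ge\sqrt{\delta/D}/(6N^2)$.

The set $E$ depends only on $a$ and $\Lambda$, and not on the rest of $\mathcal A_t$. So it belongs to a fixed family of at most $N^s$ sets. Summing Lemma 11 over this family bounds the expected number of probes by $12N^{s+2}D/\sqrt\delta$.

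Finally, $D\le N^2(1+\ln(1/\delta))\le4N^2\delta^{-1/4}$. Since $s\ge3$, we also have $N^{s+4}\le N^{3s}\le\delta^{-1/4}$. These two bounds give the claim. ∎

**Proof of Theorem 10.** In every round, $\lambda$ is at most the learner's conditional expected loss. A probe has regret at most $1$. Lemmas 11–13 therefore give
$$(1-3\delta)\,\mathbb EL\le\mathbb EL_\sigma+\gamma\ln N!+48/\delta .$$
Now $1/(1-3\delta)\le1+\varepsilon$. Moreover $s=\Theta(1+\log_N(1/\varepsilon))$, so $\gamma=O(\kappa(1/\varepsilon)/\varepsilon)$. This proves the bound on $\beta(1+\varepsilon)$. Taking $\varepsilon=1$ covers all $\alpha\ge2$.

For exact regret, put $\varepsilon=\sqrt{\kappa(T)N\ln N/T}$. If $\varepsilon>1$, the trivial bound $T$ suffices. Otherwise $T\le N^4/\varepsilon^2$, which implies $\kappa(1/\varepsilon)\le5\kappa(T)$. Hence
$$\mathrm{Reg}^1_T\le\beta(1+\varepsilon)+\varepsilon T=O(\varepsilon T).\qquad∎$$

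## 5 Conclusions

For sleeping bandits with one zero-loss action, we determined the optimal tradeoff between the approximation ratio and the additive term, outside one extreme corner of the parameters. At polynomial horizons, having a single winner saves only a factor of order $\sqrt{\log K}$ over the general bound of Kleinberg et al. (2010). In the range covered by Theorem 3, the full-information rate is reached only when $T=N^{\Omega(K)}$.

Three questions remain. The first is whether an efficient algorithm with constant ratio can attain the additive term $O(NK\log_KN)$. The second is whether the $O(\ln^2N)$ gap can be closed for oblivious adversaries and in the excluded corner. The third is how $\kappa$ changes when each round has several zero-loss actions.
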